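# Optimal Collaborative Classification on Sparse Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Maystre et al. (2021) correct the noisy labels of $N$ items by exploiting user-item interactions, and show that correcting all of them takes order $N\log N$ users. We ask how many labels can be corrected with only $O(N)$ users, and whether message passing can do it. We give a complete answer for two classes. Belief propagation attains the Bayes-optimal error for every density of users, history length, Dirichlet parameter, noise level and popularity profile. After $k$ iterations, its beliefs are within mean squared distance $4\delta(1-\delta)/(1+k(1-2\delta)^2)$ of the exact posterior, where $\delta$ is the noise level. We also find the exact number of users at which nearly random labels become useful. The Dirichlet assumption matters: for other distributions of class proportions, local algorithms correct almost nothing even though almost everything is correctable.

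## 1 INTRODUCTION

In collaborative classification (Maystre et al., 2021), each item on a platform carries a label that may be wrong. Each user has Dirichlet-distributed class proportions and interacts with $S$ items accordingly. Items that share a user therefore tend to share a class, and this can be used to repair labels.

The existing theory concerns perfect recovery, which requires the typical item to have order $\log N$ users. In the three public datasets of Maystre et al., the median item has 2, 3 and 10 users. In this regime some errors are unavoidable. We ask: does message passing remove all the others?

There is reason to doubt it. A user acts as a hyperedge on $S$ items, and in the standard hypergraph block model, hyperedges of size seven or more can carry information that message passing cannot reach. Long histories might be expected to have the same effect.

We show that, with two classes and Dirichlet users, they never do. Our contributions are three-fold.

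1. We prove that belief propagation is Bayes-optimal, with a convergence rate that depends only on the label noise. This covers every concentration $\alpha>0$, including the range $\alpha<1$ where users strongly favor one class.
2. We show that nearly random labels are useful exactly when there are more than $(2\alpha+1)^2/(S(S-1))$ users per item. That is, the Kesten–Stigum bound is tight for every $S$ and $\alpha$.
3. We show that optimality can fail as badly as possible for non-Dirichlet users.

## 2 RELATED WORK

**Block Models with Side Information.** For $S=2$, the model is locally a stochastic block model. Optimality of local algorithms was conjectured and partly proved by Kanade et al. (2016), Mossel and Xu (2016) and Abbe et al. (2021). Yu and Polyanskiy (2022) settled it for two communities. They compare one message distribution with a noisier copy of another, using the stringy tree lemma of Evans et al. (2000). We borrow this strategy. Our main new ingredient is a counterpart of that lemma for a Dirichlet user with arbitrarily many items.

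**Hypergraph Block Models.** Weak recovery is possible above the Kesten–Stigum bound (Stephan and Zhu, 2022). In the model that favors monochromatic hyperedges, the bound is tight for sizes up to four, and for larger sizes in restricted parameter ranges. From size seven on, it is not always tight (Gu and Polyanskiy, 2023a; Gu and Pandey, 2024; Gu, 2026). These works concern the threshold. We know of no earlier result giving the optimal error with side information for all hyperedge sizes and all signal strengths.

**Crowdsourcing.** The user update below is the one that Liu et al. (2012) use for workers with Beta-distributed reliability. Ok et al. (2016) prove optimality of belief propagation for crowdsourcing under conditions on the degrees. We need no such conditions.

**Channel Comparison.** We use the less-noisy order (Körner and Marton, 1977) in its $\chi^2$ form (Makur and Polyanskiy, 2018). Gu (2026) also applies this order to hypertrees. We prove the properties that we need.

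## 3 INTERACTION MODEL

### 3.1 Problem Definition & Model

The classes $v_1,\dots,v_N\in\{\pm1\}$ are independent and uniform. Each label $\hat v_j$ equals $-v_j$ with probability $\delta\in(0,1/2)$ and $v_j$ otherwise, independently. Items have i.i.d. popularities $\omega_j>0$ with mean one, independent of the classes and labels.

User $i\in[M]$ has class proportions $(1\pm\theta_i)/2$ drawn from a symmetric Dirichlet distribution. Equivalently, $\theta_i$ has law

$$\pi_\alpha(d\theta)\propto(1-\theta^2)^{\alpha-1}d\theta\quad\text{on }(-1,1).$$

The user makes $S\ge2$ picks. Each pick draws a class from these proportions, and then a not-yet-picked item of that class with probability proportional to $\omega_j$. We observe the labels and the interaction graph $\mathcal G$, and write $\mathcal N_i,\mathcal N_j$ for neighborhoods.

With $\omega\equiv1$, this is the two-class case of the model SBM of Maystre et al. With Pareto scores, it is their popularity model. We let $N\to\infty$ with $MS/N\to d\in(0,\infty)$, and set

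$$\rho=1-2\delta,\qquad \lambda=\int\theta^2d\pi_\alpha=\frac1{2\alpha+1},\qquad\kappa=1-\lambda .$$

We also use the **tree model** on a finite bipartite tree rooted at an item. The root's class is uniform. A child user of an item of class $v$ draws $\theta$ from $(1+v\theta)\pi_\alpha(d\theta)$. That user's child items draw independent classes with mean $\theta$. Labels are generated as before. The *depth* of an item is the number of users between it and the root.

### 3.2 Inference Algorithm

Let $\pi_0$ be uniform on $\{\pm1\}$. For $\alpha\ge0$, define

$$U_\alpha(y_1,\dots,y_n)=\frac{\int\theta\prod_\ell(1+\theta y_\ell)\,d\pi_\alpha}{\int\prod_\ell(1+\theta y_\ell)\,d\pi_\alpha}.$$

**Algorithm 1 (belief propagation).** Initialize $y_{j\to i}=\rho\hat v_j$. Repeat the following $k$ times, on all edges:

$$x_{i\to j}\leftarrow U_\alpha\big((y_{\ell\to i})_{\ell\in\mathcal N_i\setminus j}\big),\qquad y_{j\to i}\leftarrow U_0\big(\rho\hat v_j,(x_{i'\to j})_{i'\in\mathcal N_j\setminus i}\big).$$

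Output the belief $b_j=U_0(\rho\hat v_j,(x_{i\to j})_{i\in\mathcal N_j})$ and the class $\operatorname{sign}(b_j)$.

The algorithm uses $\alpha$ and $\delta$ but not the popularities. Unlike the mean-field algorithm CAVI of Maystre et al., it does not return an item's own belief to that item. This matters: for $S=2$, the first iteration of CAVI changes no label on any graph, because each user either reinforces both labels or is neutral.

**Running Time.** The moments of $\pi_\alpha$ are explicit. Expanding one polynomial per user and dividing out each factor gives $O(S)$ arithmetic operations per edge and iteration.

## 4 THEORETICAL RESULTS

Full proofs are in the appendices. We start with trees. Let $m_k$ be the posterior mean of the root's class given the labels down to depth $k$. This is the output of Algorithm 1. Let $\bar m_k$ be the posterior mean when the true classes at depth $k$ are also revealed. Define

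$$\varepsilon_k=\frac{1-\rho^2}{1+k\rho^2}.$$

**Theorem 1.** *In the tree model on any tree, even if each user has their own $\alpha>0$ and their own number of items,*

$$\mathbf E[m_k^2]\ge(1-\varepsilon_k)\,\mathbf E[\bar m_k^2],\qquad\text{and hence}\qquad\mathbf E[(\bar m_k-m_k)^2]\le\varepsilon_k .$$

The proof compares laws of messages. For symmetric laws $Q,Q'$ on $[-1,1]$, write $Q\succeq Q'$ if

$$\int f_a\,dQ\ge\int f_a\,dQ'\quad\text{for all }a\in[0,1),\qquad\text{where } f_a(x)=\frac{x^2}{1-a^2x^2}.$$

Let $sQ$ be the law of $sy$ for $y\sim Q$, and let $[t]$ be uniform on $\{\pm t\}$. Let $U_\alpha(Q_1,\dots,Q_n)$ be the law of $U_\alpha(y)$ when

$$(\theta,y)\sim\pi_\alpha(d\theta)\prod_\ell(1+\theta y_\ell)\,Q_\ell(dy_\ell).$$

The first lemma says that noise on a user's inputs does less harm than the same noise on the output.

**Lemma 1 (Scaling).** *For all $\alpha\ge0$, $n\ge0$ and $s\in[0,1]$,*

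$$U_\alpha(sQ_1,\dots,sQ_n)\succeq s\,U_\alpha(Q_1,\dots,Q_n).$$

*Sketch of proof.* We differentiate in $s$ and integrate by parts against $\pi_\alpha$. Treating all inputs alike gives too weak a bound for small $\alpha$, so we split off the most reliable input first. Log-concavity then reduces what remains to inequalities for exponential tilts of $\pi_\alpha$. □

The second lemma says that each label removes part of the noise.

**Lemma 2 (Labels).** *Let $s\in[\rho,1)$, and define $s'>0$ by $\frac1{1-s'^2}=\frac1{1-s^2}+\frac{\rho^2}{1-\rho^2}$. Then*

$$U_0([\rho],sQ)\succeq s'\,U_0([\rho],Q).$$

Theorem 1 follows by induction from the leaves. Next, we return to platforms. Let $e_N^*$ be the smallest expected fraction of misclassified items over all estimators, efficient or not. Let $e_N^{(k)}$ be the same quantity for Algorithm 1.

**Theorem 2.** *For all $d,S,\alpha,\delta$ and every popularity law, $e^*_N$ converges to a limit $e^*$, and*

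$$\lim_N e_N^{(k)}\le e^*+\tfrac12\sqrt{\varepsilon_k},\qquad\limsup_N\mathbf E\big[(b_1-\mathbf E[v_1\mid\mathcal G,\hat v])^2\big]\le\varepsilon_k .$$

*Moreover, $e^*=\lim_k\frac12(1-\mathbf E|m_k|)$, computed on the random tree of Lemma 6.*

The number of iterations needed for a given accuracy thus depends on $\delta$ alone. In Theorem 1, order $\rho^{-2}$ iterations are also necessary. On a path with $\alpha\to0$, we have $\mathbf E[\bar m_k^2]\to1$, while $\mathbf E[m_k^2]\le(k+1)\rho^2$ by (8) below.

Maystre et al. observe on Yelp data that very noisy labels can still give a small error. The next theorem explains this effect for two classes. Let $\bar e$ be the limit, as $k\to\infty$, of the optimal error at the root of the random tree given the true classes at depth $k$ and no labels.

**Theorem 3.** *We have $e^*\le\bar e$ for every $\delta<1/2$, and $e^*\to\bar e$ as $\delta\to1/2$. Suppose that $\omega\equiv1$, and let $\gamma=d(S-1)\lambda^2$. If $\gamma\le1$, then $\bar e=1/2$. If $\gamma>1$, then*

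$$\bar e\le\frac12\Big(1-\frac{\gamma-1}{\gamma+(S-2)\lambda}\Big).$$

For example, with $S=5$ and $\alpha=1/2$, the threshold is one user for every five items.

## 5 THE ROLE OF THE ASSUMPTIONS

It is not enough that users interact with classes in different proportions. Call an estimator *local* if its output at an item depends only on the labeled neighborhood of some fixed radius. CAVI with a fixed number of iterations is an example.

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and $\eta>0$, and let $\omega\equiv1$. There exist $S$, $d$ and a symmetric law $\pi$ with the following property. If $\pi$ replaces $\pi_\alpha$, then $\limsup_N e_N^*\le\eta$, but every local estimator has asymptotic error at least $\delta-\eta$.*

The construction mixes indifferent users with rare single-class users. This is the mechanism found by Gu and Polyanskiy (2023a) and Gu and Pandey (2024), adapted to a fixed noise level.

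The number of classes also matters. With $K$ classes and $S=2$, the tree model is a ferromagnetic Potts model. For $K\ge5$ and some parameters, the true classes at depth $k$ remain informative beyond the labels as $k\to\infty$ (Sly, 2011; Gu and Polyanskiy, 2023b). Theorem 1 therefore does not extend to all $K$.

## 6 CONCLUSION

For two classes, Dirichlet proportions do more than give convenient updates. They guarantee that a linear-time local algorithm extracts all the information in a sparse platform, however long the users' histories are. Our results are theoretical and assume that $\alpha$ and $\delta$ are known. We leave open the cases of three and four classes, and the optimal rate in Theorem 1.

## A INEQUALITIES FOR BETA POSTERIORS

Fix $\alpha>0$, and let $\tau(\theta)=(1-\theta^2)/(2\alpha)$. Integration by parts gives the classical Stein identity for smooth $\psi$:

$$\int\theta\,\psi\,d\pi_\alpha=\int\tau\,\psi'\,d\pi_\alpha.\tag{1}$$

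For $h\ge0$, let $\langle\cdot\rangle$ denote expectation under the law proportional to $e^{h\theta}\pi_\alpha$. Set

$$m=\langle\theta\rangle,\quad q=\langle\theta^2\rangle,\quad V=q-m^2,\quad T=\langle\tau\rangle,\quad\mu=\frac{\langle\tau\theta\rangle}T,\quad c=\frac{m-\mu}T.$$

Note that $\mu$ is the value of $m$ for the parameter $\alpha+1$. Both are ratios of Bessel functions, and the next bounds are of the type studied by Amos (1974).

**Lemma 3.** *We have $T=\lambda(1-m\mu)$, $\;1-q=\kappa(1-m\mu)$ and $V=T(1-cm)$. Moreover,*

$$0\le\mu\le m,\qquad\mu(2-\mu)\le c\le\min\{1,2\mu\}.$$

*Proof.* Applying (1) to $e^{h\theta}$ and $\theta e^{h\theta}$ gives $m=hT$ and $q=T+m\mu$. Together with $1-q=2\alpha T$, these give the three identities.

Given $|\theta|=r$, the mean of $\theta$ is $r\tanh(hr)$, which is nonnegative and increasing in $r$. Hence $\mu\ge0$ and $\operatorname{Cov}(\theta,\theta^2)\ge0$. The latter inequality says that $\mu\le m$.

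Reweighting by the increasing function $1+\theta$ raises the mean. So the mean under the weight $1-\theta$ is at most the mean under the weight $1-\theta^2$, that is, $(m-q)/(1-m)\le\mu$. This rearranges to $c\le1$.

Let primes denote derivatives in $h$. We have $h\mu=1/T-(2\alpha+1)$ and $T'=T(\mu-m)$, so $c=\mu+h\mu'$. Since $m'=V\le T=m/h$, we have $hm'\le m$. At the parameter $\alpha+1$, this reads $h\mu'\le\mu$, so $c\le2\mu$.

It remains to show that $h\mu'\ge\mu(1-\mu)$. Put $b=2\alpha+3$. The identity $m'=1-m^2-2\alpha m/h$ at the parameter $\alpha+1$ reads $\mu'=1-\mu^2-(b-1)\mu/h$. The claim is therefore equivalent to $h\ge L(\mu)$, where $L(x)=x(b-x)/(1-x^2)$.

Wherever $h<L(\mu)$, we have $\mu'\le(1-\mu^2)(1-\mu)/(b-\mu)$, and so

$$L'(\mu)\,\mu'\le\frac{b(1+\mu^2)-2\mu}{(1+\mu)(b-\mu)}=1-\frac{(b+1)\mu(1-\mu)}{(1+\mu)(b-\mu)}\le1 .$$

Thus $L(\mu)-h$ vanishes at $h=0$ and is nonincreasing wherever it is positive. It is therefore never positive. □

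**Lemma 4.** *Let $g$ be positive, bounded and log-concave on $(-1,1)$. Let $y\in[-1,1]$, and let $\nu\propto(1+y\theta)\,g\,\pi_\alpha$ have mean $p$ and variance $W$.*

*(a) If $y=0$, then $W\le\lambda(1-p^2)$.*

*(b) For every $y$,*

$$\int\tau(\theta)\,\frac{1+\kappa y\theta}{1+y\theta}\,d\nu\ \ge\ \frac W{1-y^2p^2}.$$

*Proof.* **Reduction to tilts.** Choose $h\in\mathbf R$ such that $\nu_h\propto(1+y\theta)e^{h\theta}\pi_\alpha$ also has mean $p$. We use the cut criterion of Karlin and Novikoff (1963). The ratio $d\nu/d\nu_h$ is log-concave, so unless $\nu=\nu_h$, the set where it exceeds one is an interval. Let $\psi$ be convex, and let $\psi_0$ be its chord over this interval. Then $(\psi-\psi_0)\,d(\nu-\nu_h)\le0$ everywhere. Since the means agree, $\int\psi\,d\nu\le\int\psi\,d\nu_h$.

In particular, replacing $\nu$ by $\nu_h$ can only increase $W$. The integrand in (b) equals $\kappa\tau+\lambda\tau/(1+y\theta)$. It is concave, because

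$$\frac{d^2}{d\theta^2}\,\frac{1-\theta^2}{1+y\theta}=-\frac{2(1-y^2)}{(1+y\theta)^3}.$$

So the replacement can only decrease the left side of (b). We may thus assume that $g=e^{h\theta}$. After flipping the signs of $\theta$ and $y$ if needed, we may assume that $h\ge0$.

**Part (a).** By Lemma 3, $V=\lambda+\kappa m\mu-m^2\le\lambda(1-m^2)$.

**Part (b).** We have

$$p=\frac{m+yq}{1+ym},\qquad 1-yp=\frac{1-y^2q}{1+ym},\qquad\frac{y(1-q)}{1-yp}=m+\frac{y-p}{1-yp}.\tag{2}$$

Also, $\int(1-\theta^2)\,d\nu=(1-q)(1+y\mu)/(1+ym)$. Hence

$$\begin{aligned}(1+ym)^2W&=(1+ym)^2-(m+yq)^2-(1-q)(1+y\mu)(1+ym)\\&=V(1-y^2q)+(m-\mu)\,y(1-q)(1+ym).\end{aligned}$$

Dividing by $1-y^2q$ and using (2) and Lemma 3, we obtain

$$\frac{(1+ym)W}{1-yp}=T\Big(1+c\,\frac{y-p}{1-yp}\Big).$$

The left side of (b) equals $T(1+\kappa y\mu)/(1+ym)$. So (b) is equivalent to

$$(1+\kappa y\mu)(1+yp)\ \ge\ 1+c\,\frac{y-p}{1-yp}.\tag{3}$$

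*Case 1: $y\ge0$.* Here $p\ge m\ge0$. The left side of (3) is at least $1+y(\kappa\mu+m)$, and the right side is at most $1+cy$. This suffices, because

$$c-m=c(\kappa+\lambda m\mu)-\mu\le2\kappa\mu+\lambda\mu-\mu=\kappa\mu .$$

In the remaining cases $y=-z<0$, so $p\le m$.

*Case 2: $zp\le cm$.* By (2), the left side of (3) minus the right side equals $D(zp)$, where

$$D(x)=cm-x+\kappa z\Big[\frac{c(1-m\mu)}{1+x}-\mu(1-x)\Big].$$

This function is nonincreasing on $x>-1$, so it suffices to check it at $u=cm$. There,

$$(1+u)D(u)=\kappa z\,[\,c-\mu-\mu u(1-u)\,].$$

Since $c-\mu\ge\mu(1-\mu)$, we only need $u(1-u)\le1-\mu$. This is clear if $\mu\le3/4$. Otherwise $u\ge u_0:=\mu^2(2-\mu)>1/2$, and

$$u(1-u)\le u_0(1-u_0)=(1-\mu)\,\mu^2(2-\mu)(1+\mu-\mu^2)\le(1-\mu)\,[\mu(2-\mu)]^2\le1-\mu .$$

*Case 3: $zp>cm$.* Then $p>0$ and $z>c$. Since $p-\mu=T(c-z)/(1-zm)$, we have $0<p<\mu$. As $\kappa\le1$, it suffices to show that

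$$c\,\frac{z+x}{1+zx}-1+(1-z\mu)(1-zx)\ge0\qquad\text{for all }x\in[0,\mu].$$

The left side is concave in $x$. At $x=0$, it equals $z(c-\mu)\ge0$. At $x=\mu$, the bound $c\ge\mu(2-\mu)$ shows that it is at least

$$\frac{\mu^2(1-z)\,[\,2+z-\mu(1+z+z^2)\,]}{1+z\mu}\ge0.\qquad\square$$

## B PROOF OF THEOREM 1

Each $Q_\ell$ is symmetric, so the magnitudes $t_\ell=|y_\ell|$ are independent of each other and of $\theta$. Given $\theta$ and the magnitudes, the signs are independent with means $t_\ell\theta$. Hence $U_\alpha(Q_1,\dots,Q_n)$ is a mixture of the laws $U_\alpha([t_1],\dots,[t_n])$. It is enough to prove Lemmas 1 and 2 for such two-point inputs.

Fix an index $\ell$ and write $t=t_\ell$. In this appendix, $m,q,V$ denote the mean, second moment and variance of $\theta$ given all inputs other than $y_\ell$. Then $y_\ell=\pm t$ with probability $(1\pm tm)/2$, and the resulting output is

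$$m_\pm=\frac{m\pm tq}{1\pm tm}.\tag{4}$$

**Lemma 5 (Monotonicity).** *For $\alpha\ge0$, the map $U_\alpha$ preserves $\succeq$ in each argument.*

*Proof.* Let $a\in(0,1)$. For symmetric laws, $\mathbf E[1/(1-ax)]=1+a^2\,\mathbf E f_a(x)$. Put $A=1-am$ and $b=(m-aq)/A$. If $V=0$, the input $y_\ell$ has no effect. Otherwise $|b|<1$, and (4) gives

$$\sum_\pm\frac{1\pm tm}2\cdot\frac1{1-am_\pm}=\frac1A+\frac{a^2V^2}{A^3}\,f_{|b|}(t).$$

Averaging over $t$ and over the other inputs proves the claim for $a>0$. The case $a=0$ follows by continuity. □

**Proof of Lemma 1.** For $\alpha=0$, the stringy tree lemma (Evans et al., 2000; see Yu and Polyanskiy, 2022, Theorem 8) states that the channel with message law $sU_0(Q_1,\dots,Q_n)$ is a degradation of the channel with message law $U_0(sQ_1,\dots,sQ_n)$. The claim follows because $f_a$ is convex.

Now let $\alpha>0$, $s>0$ and $n\ge1$, since the other cases are trivial. Let $\Phi(t;f)=\mathbf Ef(X)$, where $X=U_\alpha(y)$ has law $U_\alpha([t_1],\dots,[t_n])$. We claim that

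$$\sum_\ell t_\ell\,\partial_{t_\ell}\Phi(t;f)\le\mathbf E[Xf'(X)]\tag{5}$$

whenever $f$ is smooth, even and convex, with $f''$ nondecreasing on $[0,1]$. Given (5), the function $r\mapsto\Phi\big(rt;\,x\mapsto f_a(sx/r)\big)$ is nonincreasing on $[s,1]$. Comparing $r=s$ with $r=1$ proves the lemma.

*The left side of (5).* By (4),

$$t\,\partial_t\sum_\pm\frac{1\pm tm}2f(m_\pm)=\frac t2\int_{m_-}^{m_+}f''(x)\,(q-mx)\,dx .$$

The midpoint of the interval is $x_0=m(1-t^2q)/(1-t^2m^2)$, which has the sign of $m$. Since $f''$ is even and nondecreasing in $|x|$, we have $m\int_{m_-}^{m_+} f''(x)(x-x_0)\,dx\ge0$. Moreover, $q-mx_0=V/(1-t^2m^2)$. Therefore

$$t_\ell\,\partial_{t_\ell}\Phi\le\mathbf E\Big[\frac{V}{1-t_\ell^2m^2}\,G_\ell\Big],\qquad G_\ell=\frac{t_\ell}2\big(f'(m_+)-f'(m_-)\big)\ge0.\tag{6}$$

*The right side of (5).* Order the inputs so that $t_1$ is the largest. Let $P(x_1,\dots,x_n)$ be the expectation of $f'(X)$ when the signs are independent with means $t_\ell x_\ell$. Then $P$ is affine in each variable, and $\partial_\ell P$ is the corresponding expectation of $G_\ell$.

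Write $P(x_1,\theta,\dots,\theta)=A(\theta)+x_1B(\theta)$. We use $X=\mathbf E[\theta\mid y]$, then (1), and then the identity $\lambda\theta^2+\kappa\tau=\lambda$:

$$\begin{aligned}\mathbf E[Xf'(X)]&=\int\big[\lambda\theta^2B+\theta(A+\kappa\theta B)\big]\,d\pi_\alpha\\&=\int\big[(\lambda\theta^2+\kappa\tau)B+\tau(A'+\kappa\theta B')\big]\,d\pi_\alpha\\&=\lambda\int B\,d\pi_\alpha+\sum_{\ell\ge2}\int\tau\,\partial_\ell P(\kappa\theta,\theta,\dots,\theta)\,d\pi_\alpha .\end{aligned}$$

Changing $x_1$ from $\theta$ to $\kappa\theta$ reweights the law of the signs by $(1+\kappa y_1\theta)/(1+y_1\theta)$. Hence

$$\mathbf E[Xf'(X)]=\sum_\ell\mathbf E[w_\ell G_\ell],\tag{7}$$

where $w_1=\lambda$ and, for $\ell\ge2$,

$$w_\ell=\mathbf E\Big[\tau(\theta)\,\frac{1+\kappa y_1\theta}{1+y_1\theta}\ \Big|\ (y_j)_{j\ne\ell}\Big].$$

*Comparison.* Any product of factors $1+y_j\theta$ is log-concave. For $\ell=1$, Lemma 4(a) gives $w_1\ge V/(1-m^2)$. For $\ell\ge2$, Lemma 4(b) with $y=y_1$ gives $w_\ell\ge V/(1-t_1^2m^2)$. In both cases $w_\ell\ge V/(1-t_\ell^2m^2)$, so (6) and (7) imply (5). □

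Take $a=0$ in Lemma 1, divide by $s^2$, and let $s\to0$. With $\lambda=1$ when $\alpha=0$, this gives

$$\int x^2\,dU_\alpha(Q_1,\dots,Q_n)\le\lambda^2\sum_\ell\int y^2\,dQ_\ell.\tag{8}$$

**Proof of Lemma 2.** Let $Q=[t]$. Let $X$ and $Y$ be the squares of variables with laws $U_0([\rho],[st])$ and $s'U_0([\rho],[t])$, respectively. Each takes at most two values. The larger values, and their probabilities, are

$$x_+=\Big(\frac{\rho+st}{1+\rho st}\Big)^2,\quad p_X=\frac{1+\rho st}2,\qquad y_+=s'^2\Big(\frac{\rho+t}{1+\rho t}\Big)^2,\quad p_Y=\frac{1+\rho t}2 .$$

First, we compare means. Let $\varphi(u)=\rho^2+(1-\rho^2)^2u/(1-\rho^2u)$. Direct computation gives $s'^2=\varphi(s^2)$, $\mathbf EX=\varphi(s^2t^2)$ and $\mathbf EY=\varphi(s^2)\varphi(t^2)$. Since $\varphi$ is a probability generating function, Chebyshev's association inequality gives $\mathbf EX\ge\mathbf EY$.

Next, let $\psi(t)=(\rho+t)^2/(1+\rho t)$. The function $t\psi'/\psi$ has derivative $2\rho/(\rho+t)^2-\rho/(1+\rho t)^2>0$ on $[0,1]$. Hence $\psi(st)/\psi(t)\ge\psi(s)/\psi(1)$. Since $s\ge\rho$,

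$$\frac{\psi(s)}{\psi(1)}-s'^2=\frac{\rho(1-s)\,[\,s(2+s)-\rho^2(1+2s)\,]}{(1+\rho)(1-\rho^2s^2)}\ge0 .$$

Thus $p_Xx_+=\psi(st)/2\ge s'^2\psi(t)/2=p_Yy_+$. Also $p_X\le p_Y$. So for every $u\ge0$,

$$\mathbf E(Y-u)_+=\max\{0,\ p_Y(y_+-u),\ \mathbf EY-u\}\le\mathbf E(X-u)_+ .$$

The function $x\mapsto x/(1-a^2x)$ is convex and increasing and vanishes at zero. It is therefore a positive mixture of the functions $(x-u)_+$, which proves the lemma. □

**Proof of Theorem 1.** Put $s_r=\sqrt{1-\varepsilon_r}$. Then $s_0=\rho$, and $s_{r+1}=s_r'$ in the notation of Lemma 2.

Consider an item at depth $k-r$. Let $Q$ be the law of the posterior mean of its class, given the labels in its subtree down to depth $k$. Let $\bar Q$ be the same law when the classes at depth $k$ are also given. By Bayes' rule, these laws propagate up the tree through $U_\alpha$ at users and $U_0$ at items.

We show by induction that $Q\succeq s_r\bar Q$. For $r=0$, we have $Q=[\rho]$ and $\bar Q=[1]$. Suppose that the claim holds for $r$, and consider an item at depth $k-r-1$. By Lemmas 5 and 1, the message laws of each child user satisfy the same relation with the factor $s_r$. By the same lemmas with $\alpha=0$, so do the laws $R,\bar R$ obtained by combining all child users. Adding the item's label and applying Lemmas 5 and 2 gives

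$$Q=U_0([\rho],R)\succeq U_0([\rho],s_r\bar R)\succeq s_{r+1}U_0([\rho],\bar R)=s_{r+1}\bar Q .$$

At the root, $a=0$ gives the first claim. The second follows because $m_k$ is a conditional expectation of $\bar m_k$, so that $\mathbf E[(\bar m_k-m_k)^2]=\mathbf E[\bar m_k^2]-\mathbf E[m_k^2]$. □

## C PROOFS OF THEOREMS 2–4

The reduction to trees follows Mossel et al. (2015). Let $\mathcal B$ be the neighborhood of item 1 down to depth $k$, and let $\mathcal I$ be its set of items of depth less than $k$.

**Lemma 6.** *Fix $k$, and let the $\theta_i$ have any symmetric law $\pi$.*

*(a) The shape, classes and labels of $\mathcal B$ converge in total variation to the tree model on the following random tree. An item of popularity $\omega$ has $\mathrm{Poisson}(d\omega)$ child users, and each user has $S-1$ child items. Popularities are independent, and are size-biased except at the root.*

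*(b) Let $\pi=\pi_\alpha$. Let $Z$ consist of the users' ordered picks, the labels, the popularities, and the classes of all items outside $\mathcal I$. Then $\mathbf E[v_1\mid Z]-\bar m_k(\mathcal B)\to0$ in probability.*

*Proof.* Let $\Omega_\pm$ be the total popularity of each class. By the law of large numbers, $\Omega_\pm=(1/2+o(1))N$ and $\max_j\omega_j=o(N)$, in probability.

(a) Condition on the classes and popularities. A user picks item $j$ with probability $(1+o(1))S\omega_j/N$, whatever $v_j$ is. Given that they do, their $\theta$ has law $(1+v_j\theta)\pi(d\theta)$, up to $o(1)$. Up to the same error, their other picks are independent given $\theta$, with classes of mean $\theta$ and size-biased popularities. Explore $\mathcal B$ breadth first. The number of steps is tight, and a cycle appears with probability $o(1)$. The Poisson limit of the binomial distribution gives the claim.

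(b) Given the classes and popularities, the ordered picks have probability

$$\prod_i\int\prod_{j\in\mathcal N_i}\frac{1+\theta v_j}2\,\pi(d\theta)\ \cdot\prod_{\text{picks }(i,j)}\frac{\omega_j}{\Omega_{v_j}-\xi_{ij}}.$$

Here $\xi_{ij}=o(N)$ is the total popularity of user $i$'s earlier picks in class $v_j$.

Change the classes on $\mathcal I$ in any way. This shifts $\Omega_\pm$ by $\pm\Delta$, with $\Delta$ tight. The users in $\mathcal B$ make a tight number of picks, and the factor of each in the second product changes by $1+o(1)$. Every other pick keeps its class and its $\xi_{ij}$, so the logarithm of its factor changes by $\mp(2\Delta/N)(1+o(1))$. Each class receives $(1/2+o(1))MS$ picks, so these changes sum to $o(1)$.

The second product is thus constant up to a factor $1+o(1)$, uniformly over the assignments on $\mathcal I$. The first product, multiplied by the likelihood of the labels, is proportional to the posterior of the tree model given the classes at depth $k$. □

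**Proof of Theorem 2.** When $\mathcal B$ is a tree, $b_1=m_k$. Revealing $Z$ can only help an estimator. So, by Lemma 6 and symmetry among the items,

$$\frac{1-\mathbf E|\bar m_k|}2\le\liminf_Ne^*_N\le\limsup_Ne_N^*\le\lim_Ne_N^{(k)}=\frac{1-\mathbf E|m_k|}2.\tag{9}$$

By Theorem 1, the two ends differ by at most $\frac12\sqrt{\varepsilon_k}$, which tends to zero. This proves the claims about errors. For the beliefs, Jensen's inequality gives

$$\mathbf E\big[(b_1-\mathbf E[v_1\mid\mathcal G,\hat v])^2\big]\le\mathbf E\big[(b_1-\mathbf E[v_1\mid Z])^2\big]\to\mathbf E[(m_k-\bar m_k)^2]\le\varepsilon_k.\qquad\square$$

**Proof of Theorem 3.** Let $m_k^0$ be the posterior mean of the root's class given only the classes at depth $k$. By the Markov property, $\mathbf E|m^0_k|$ and $x_k=\mathbf E[(m_k^0)^2]$ are nonincreasing in $k$.

Both ends of (9) tend to $e^*$, and $\mathbf E|\bar m_k|\ge\mathbf E|m_k^0|$. Hence $e^*\le\bar e$. For fixed $k$, we have $\mathbf E|\bar m_k|\to\mathbf E|m_k^0|$ as $\delta\to1/2$. So (9) also gives $\liminf_{\delta\to1/2}e^*\ge\bar e$.

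Now let $\omega\equiv1$, $n=S-1$, $D\sim\mathrm{Poisson}(d)$ and $x=\lim_kx_k$. Applying (8) at users and at items gives $x\le\mathbf E\min\{1,Dn\lambda^2x\}$. If $x>0$, the right side is strictly less than $\gamma x$, because $D$ is unbounded. Therefore $\gamma\le1$ forces $x=0$ and $\bar e=1/2$.

For $\gamma>1$, we use the bound $\mathbf E[\mathbf E[v\mid\text{data}]^2]\ge(\mathbf E[vL])^2/\mathbf E[L^2]$, valid for any statistic $L$. We take $L$ to be the sum of the incoming messages. A message with second moment $x_k$ has conditional mean $x_k$ times the class that it estimates. So the second moment $z$ of a user's message, and then $x_{k+1}$, satisfy

$$z\ge\frac{(n\lambda x_k)^2}{nx_k+n(n-1)\lambda x_k^2},\qquad x_{k+1}\ge\frac{(dz)^2}{dz+d^2z^2}\ge\frac{\gamma x_k}{1+(\gamma+(S-2)\lambda)x_k}.$$

The last expression is increasing in $x_k$, with fixed point $x^*=(\gamma-1)/(\gamma+(S-2)\lambda)$. Since $x_0=1$, we get $\mathbf E|m_k^0|\ge x_k\ge x^*$ for all $k$. □

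**Proof of Theorem 4.** We may assume that $\eta<\rho$ and $\rho^2+\eta^2<1$. Let $n=S-1$ be large, $\zeta=2^{-n}$ and $M=20\cdot2^nN$. Let $\theta=\pm1$ with probability $\zeta/2$ each, and $\theta=0$ otherwise.

*Local estimators.* By Lemma 6(a), it suffices to bound $\mathbf E|m_k|$ in the corresponding tree model. Let $x_k=\mathbf E[m_k^2]$. A user's message is a ratio with numerator $\frac\zeta2\big(\prod(1+y_\ell)-\prod(1-y_\ell)\big)$. The denominator is at least $1/2$, and it is the density of the inputs relative to independent symmetric inputs. The message therefore has second moment at most $\zeta^2(1+x_k)^n$. By (8) at the item,

$$x_{k+1}\le\rho^2+20S\Big(\frac{1+x_k}2\Big)^n .$$

For large $S$, induction from $x_0=\rho^2$ gives $x_k\le\rho^2+\eta^2$ for all $k$. Since $\mathbf E[(m_k-m_0)^2]=x_k-\rho^2$, we get $\mathbf E|m_k|\le\rho+\eta$. The error is thus at least $\delta-\eta$.

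*Exhaustive search.* Call $w\in\{\pm1\}^N$ *good* if $|\sum_jw_j|\le N^{2/3}$ and $w$ is constant on the items of at least $30N$ users. The true assignment is constant on a user's items with probability $(2-\zeta)2^{-n}$, so it is good with high probability.

Condition on $v$ with $|\sum_jv_j|\le N^{2/3}$. Suppose that $w$ meets the same balance condition and that $|\langle w,v\rangle|\le(1-\eta)N$. Then $w$ is constant on a user's items with probability at most

$$2^{-n}\big(1+2(1-\eta/2)^S\big)+o(1),$$

which is below $1.1\cdot2^{-n}$ for large $S$ and $N$. The expected number of such users is at most $22N$. By Chernoff's bound, $w$ is good with probability at most $e^{-(30\log(30/22)-8)N}\le e^{-N}$.

A union bound over the $2^N$ assignments shows that, with high probability, every good $w$ agrees with $v$ or $-v$ on all but $\eta N/2$ items. Since $\langle v,\hat v\rangle/N\to\rho>\eta$, the sign of $\langle w,\hat v\rangle$ tells us which. □
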